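\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,booktabs}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf
A short convergence proof for the supervisory observer with the DIRECT sampling policy
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A supervisory observer runs one state observer for each sample of a known parameter set and selects the one that best reproduces the measured output. Chong, Postoyan, Khong and Ne\v{s}i\'{c} proposed to generate the samples with the DIviding RECTangles (DIRECT) algorithm. Their theorem states that, for bounded inputs and initial conditions and a sufficiently long sampling interval, the estimates of the state and of the constant parameter converge up to tunable margins. It assumes bounded plant solutions, exponential observers that are robust to parameter mismatch, and persistency of excitation. We give a short, self-contained proof under the same assumptions. A count of lattice points replaces the convergence theory of DIRECT, and a single inequality controls both the initialisation of new observers and the monitoring signal at the final selection. The error gains are independent of the sampling resolution and of the sampling interval, and the proof also permits DIRECT to be stopped earlier.
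\end{abstract}

\section{Introduction}
Banks of estimators are a classical tool for systems with unknown parameters, both in filtering \cite[Section 8.5]{anderson} and in supervisory control \cite[Chapter 6]{liberzon}. Chong, Ne\v{s}i\'{c}, Postoyan and Kuhlmann \cite{chong2015} used this architecture to estimate the parameters and states of nonlinear systems, under the name \emph{supervisory observer}. Their guarantees hold once the number of parameter samples is large enough, and this number must be fixed in advance. To avoid that choice, Chong, Postoyan, Khong and Ne\v{s}i\'{c} \cite{chong2017} let the DIRECT algorithm of Jones, Perttunen and Stuckman \cite{jones} add samples online. After a precomputed number of iterations, only the selected observer is kept.

The convergence theorem for this scheme \cite[Theorem 1]{chong2017} is derived from four lemmas. The first shows, following \cite{jones}, that the samples become dense. The second obtains a termination time from a theorem of Gablonsky \cite[Theorem 4.2]{gablonsky}. The third is a stability estimate from \cite{chong2015}. The fourth imports two-sided bounds on the monitoring signals from \cite{chong2015} and shows that these signals are Lipschitz in the parameter.

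In this paper, we prove the theorem directly from its three assumptions, which are boundedness of the plant, a Lyapunov condition on the observers and persistency of excitation. None of the results above is invoked. The proof is short for three reasons. First, as long as no sample is close to the true parameter, each iteration of DIRECT uses up two points of a fixed finite lattice. Counting them gives the termination time. Second, the conclusion depends only on the last selection, so it suffices to bound one monitoring signal from above and one from below, at one instant. Third, we measure the transient by the same function as the parameter mismatch. The two sources of error then merge into one term. The resulting inequality also bounds the errors that new observers inherit from old ones, a point left implicit in \cite{chong2017}.

Several ingredients are not new. The Lyapunov estimate and the comparison of the selected observer with one close to the true parameter come from \cite{chong2015,chong2017}. That DIRECT always divides a largest hyperrectangle is the basis of the density argument in \cite{jones}; see also \cite{sergeyev}. The idea of turning this fact into an iteration bound is that of \cite{gablonsky}, as used in \cite{chong2017}. Waiting for transients between DIRECT iterations appears in extremum seeking \cite{khong}. Later work on supervisory observers treats slowly varying parameters \cite{cuevas} and noisy discrete-time systems \cite{meijer} with other sampling policies. We know of no earlier proof of the theorem apart from the one in \cite{chong2017}.

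Sections \ref{sec:prelim} and \ref{sec:prob} fix the notation and the problem. Section \ref{sec:obs} recalls the scheme and contains the lattice count. The theorem is stated and proved in Section \ref{sec:conv}, the two proofs are compared in Section \ref{sec:comp}, and Section \ref{sec:conc} concludes.

\section{Preliminaries} \label{sec:prelim}
We write $\mathbb{N}=\{0,1,\dots\}$ and $\mathbb{R}_{\geq 0}=[0,\infty)$. The $\infty$-norm of a vector $x$ is $|x|$, and $e_j$ is the $j$-th unit vector. The set $\mathcal{M}_{\Delta}$ consists of the piecewise continuous inputs $u$ with $|u(t)|\leq\Delta$ for all $t\geq 0$. The class $\mathcal{K}_\infty$ consists of the continuous, strictly increasing, unbounded functions $\mathbb{R}_{\geq 0}\to\mathbb{R}_{\geq 0}$ that vanish at zero. It is closed under composition and inversion. A \emph{box} is a closed hyperrectangle whose edges are parallel to the axes.

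\section{Problem formulation} \label{sec:prob}
The plant is
\begin{equation}
\dot{x}=f(x,p^\star,u),\qquad y=h(x,p^\star), \label{eq:plant}
\end{equation}
with $x\in\mathbb{R}^{n_x}$, $u\in\mathbb{R}^{n_u}$ and $y\in\mathbb{R}^{n_y}$. Here $f$ is locally Lipschitz and $h$ is continuously differentiable. The constant parameter $p^\star$ lies in the known cube\footnote{The notation $\mathcal{H}(p_c)$ in \cite{chong2017} would give edge length two, but the normalisation, the initial samples and the termination rule there all use edge length one, as we do. The two differ by a rescaling of $p$.}
\[
\Theta:=\{p\in\mathbb{R}^{n_p}:|p-p_c|\leq 1/2\}.
\]
The task is to estimate $p^\star$ and $x$ from $u$ and $y$. Assumptions \ref{as:bounded}--\ref{as:pe} are those of \cite{chong2017}.

\begin{assum} \label{as:bounded}
Solutions to \eqref{eq:plant} are unique and exist for all $t\geq0$. For all $\Delta_x,\Delta_u\geq0$ there is $K_x>0$ such that $|x(0)|\leq\Delta_x$ and $u\in\mathcal{M}_{\Delta_u}$ imply $|x(t)|\leq K_x$ for all $t\geq 0$. \hfill $\Box$
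\end{assum}

\section{Supervisory observer with the DIRECT sampling policy} \label{sec:obs}

\subsection{Architecture}
Let $T_d>0$ be the sampling interval, let $t_k:=kT_d$, and let the integer $K\geq1$ be the termination index. For $0\leq k<K$, a finite set of samples $\hat{\Theta}(k)\subset\Theta$ is in use between $t_k$ and $t_{k+1}$, and these sets increase with $k$. We label each observer by its sample $p$:
\begin{equation}
\dot{\hat{x}}_p=\hat{f}(\hat{x}_p,p,u,y),\qquad \hat{y}_p=h(\hat{x}_p,p), \label{eq:obs}
\end{equation}
where $\hat f$ is continuously differentiable. Its errors are $\tilde{p}:=p-p^\star$, $\tilde{x}_p:=\hat{x}_p-x$ and $\tilde{y}_p:=\hat{y}_p-y$. Thus $|\tilde p|\leq1$, and $\dot{\tilde{x}}_p=F_p(\tilde{x}_p,x,u)$ with
\[
F_p(\xi,x,u):=\hat{f}(\xi+x,p,u,h(x,p^\star))-f(x,p^\star,u).
\]

\begin{assum} \label{as:lyap}
There are $a_1,a_2,\lambda_0>0$ and a continuous function $\tilde{\gamma}:[-1,1]^{n_p}\times\mathbb{R}^{n_x}\times\mathbb{R}^{n_u}\to\mathbb{R}_{\geq0}$ with $\tilde{\gamma}(0,\cdot,\cdot)=0$ such that each $p\in\Theta$ admits a continuously differentiable function $V_p$ satisfying
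\begin{gather*}
a_1|\xi|^2\leq V_p(\xi)\leq a_2|\xi|^2,\\
\frac{\partial V_p}{\partial\xi}F_p(\xi,x,u)\leq-\lambda_0V_p(\xi)+\tilde{\gamma}(\tilde{p},x,u)
\end{gather*}
for all $\xi,x\in\mathbb{R}^{n_x}$ and $u\in\mathbb{R}^{n_u}$. \hfill $\Box$
\end{assum}

\begin{assum} \label{as:pe}
For all $\Delta_{\tilde{x}},\Delta_x,\Delta_u>0$ there are $T_f>0$ and $\alpha_{\tilde y}\in\mathcal{K}_\infty$ such that, for every $p\in\Theta$, the solutions to \eqref{eq:plant}--\eqref{eq:obs} with $|\tilde{x}_p(0)|\leq\Delta_{\tilde{x}}$, $|x(0)|\leq\Delta_x$ and $u\in\mathcal{M}_{\Delta_u}$ satisfy
\[
\int_{t-T_f}^{t}|\tilde{y}_p(s)|^2ds\geq\alpha_{\tilde y}(|\tilde{p}|)
\]
for all $t\geq T_f$. \hfill $\Box$
\end{assum}

For a fixed $\lambda>0$, the monitoring signals are
\begin{equation}
\mu(p,t_k,t):=\int_{t_k}^{t}e^{-\lambda(t-s)}|\tilde{y}_p(s)|^2ds. \label{eq:mu}
\end{equation}
For $0\leq k<K$, the supervisor selects\footnote{All monitoring signals restart from zero at an update time. The selection at that time, the `last chosen sample' of \cite{chong2017}, therefore refers to the interval that has just ended, as in \cite[Section V]{chong2015}. The value $\sigma(0)$ and the rule for breaking ties are arbitrary.}
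\begin{equation}
\sigma(t)\in\underset{p\in\hat{\Theta}(k)}{\arg\min}\;\mu(p,t_k,t),\qquad t\in(t_k,t_{k+1}]. \label{eq:sigma}
\end{equation}
The parameter estimate is $\sigma(t)$ and the state estimate is $\hat{x}_{\sigma(t)}(t)$. At $t_k$, $1\leq k<K$, the existing observers continue and the new ones start from
\begin{equation}
\hat{x}_p(t_k)=\hat{x}_{\sigma(t_k)}(t_k),\qquad p\in\hat{\Theta}(k)\setminus\hat{\Theta}(k-1). \label{eq:copy}
\end{equation}
From $t_K$ onwards only the selected observer runs:
\begin{equation}
\sigma(t)=\sigma(t_K),\qquad t\geq t_K. \label{eq:last}
\end{equation}

\subsection{The DIRECT sampling policy} \label{sec:direct}
DIRECT maintains a partition of $\Theta$ into boxes with disjoint interiors, whose centres are the samples. Consider a box with centre $p$ and longest edge $3\delta$, and call $\delta$ its \emph{step}. To \emph{divide} the box is to sample $p\pm\delta e_j$ for every direction $j$ of a longest edge, and to trisect along these directions in turn, each time cutting the piece that contains $p$. The centres of the pieces are $p$ and the new samples. The order of the cuts is decided by the monitoring signals at the new samples; our proof allows any order.

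At $t_0$, the cube $\Theta$ is divided, which gives
\[
\hat{\Theta}(0)=\{p_c\}\cup\{p_c\pm e_j/3:1\leq j\leq n_p\}.
\]
At $t_k$, $1\leq k<K$, each $p\in\hat{\Theta}(k-1)$ has a cost $\mu_p:=\mu(p,t_{k-1},t_k)$ and a radius $d_p$, the distance from $p$ to a vertex of its box. The Euclidean norm or the $\infty$-norm may be used for $d_p$. The box is \emph{potentially optimal} if, for some $L>0$,
\begin{equation}
\begin{aligned}
\mu_p-Ld_p&\leq\mu_q-Ld_q,\qquad\forall q\in\hat{\Theta}(k-1),\\
\mu_p-Ld_p&\leq b_k.
\end{aligned} \label{eq:po}
\end{equation}
All such boxes are divided, and this gives $\hat{\Theta}(k)$. In \cite{chong2017}, the threshold is $b_k=\hat{\mu}_{k-1}-\epsilon|\hat{\mu}_{k-1}|$, where $\hat\mu_{k-1}$ is the previous best cost and $\epsilon>0$. Our proof allows any real $b_k$.

\subsection{Termination criterion of the DIRECT sampling policy}
Given a resolution $d^\star>0$, we require that, for some $m\in\mathbb{N}$,
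\begin{equation}
\frac{\sqrt{n_p}\,3^{-m}}{2}\leq d^\star\qquad\text{and}\qquad K\geq\frac{3^{n_pm}+1}{2}. \label{eq:K}
\end{equation}
The rule in \cite{chong2017} imposes the same condition on $m$ and takes $K$ equal to
\begin{equation}
k^\star:=3^{n_p-1}\,\frac{3^{n_p(m+1)}-1}{3^{n_p}-1}. \label{eq:kstar}
\end{equation}
Since $k^\star\geq3^{n_pm}$, that rule is a special case of \eqref{eq:K}.

\begin{lem} \label{lem:grid}
Under \eqref{eq:K}, some $q\in\hat{\Theta}(K-1)$ satisfies $|q-p^\star|\leq d^\star$, whatever the values of the costs. \hfill $\Box$
\end{lem}

\begin{proof}
Every update divides a box of largest radius, because among these boxes one of least cost satisfies \eqref{eq:po} for large $L$. Let $G:=\Theta\cap(p_c+3^{-m}\mathbb{Z}^{n_p})$. This is the set of centres of the $3^{n_pm}$ cubes of edge $3^{-m}$ that tile $\Theta$.

Suppose that the lemma fails. At each of $t_1,\dots,t_{K-1}$, a box containing $p^\star$ then has radius greater than $d^\star$, so a box $B$ of radius greater than $d^\star$ is divided. By \eqref{eq:K}, $B$ has an edge longer than $3^{-m}$. All edge lengths are powers of $1/3$, so the steps of $B$ and of the earlier boxes containing $B$ are integer multiples of $3^{-m}$. The samples produced by dividing $B$ are reached from $p_c$ by such steps along the axes, and hence lie in $G$. There are at least two of them. They are new, being interior to $B$ and different from its centre.

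Counting $p_c$, the set $\hat{\Theta}(K-1)$ contains at least $2K-1\geq3^{n_pm}$ points of $G$, and therefore all of $G$. But some point of $G$ is within $3^{-m}/2\leq d^\star$ of $p^\star$, a contradiction.
\end{proof}

\section{Convergence guarantees} \label{sec:conv}

\subsection{Main result}
\begin{thm} \label{thm:main}
Let Assumptions \ref{as:bounded}--\ref{as:pe} hold for the plant \eqref{eq:plant} and the supervisory observer \eqref{eq:obs}--\eqref{eq:last} with the sampling policy of Section \ref{sec:direct}. For any $\Delta_x,\Delta_{\tilde{x}},\Delta_u>0$, there exist $\nu_{\tilde p},\gamma_{\tilde x}\in\mathcal{K}_\infty$ with the following property. For every $\eta>0$ there is $T>0$ such that, for all $T_d\geq T$, all $d^\star>0$ and all $K$ satisfying \eqref{eq:K},
\begin{equation}
\begin{aligned}
\sup_{t\geq KT_d}|\sigma(t)-p^\star|&\leq\max\{\nu_{\tilde p}(d^\star),\eta\},\\
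\limsup_{t\to\infty}|\tilde{x}_{\sigma(t)}(t)|&\leq\max\{\gamma_{\tilde x}(d^\star),\eta\},
\end{aligned} \label{eq:main}
\end{equation}
whenever $|x(0)|\leq\Delta_x$, $u\in\mathcal{M}_{\Delta_u}$ and $|\tilde{x}_p(0)|\leq\Delta_{\tilde{x}}$ for all $p\in\hat{\Theta}(0)$. \hfill $\Box$
\end{thm}

Theorem 1 of \cite{chong2017} follows by taking $K=k^\star$ and the convergence time $T^\star=k^\star T_d$, and bounding each maximum by a sum. Its wording allows the gains to depend on $d^\star$ and $\eta$. Here they are fixed before $d^\star$, $\eta$ and $T_d$, which ensures that the margins tend to zero with $d^\star$ and $\eta$. Moreover, $T$ does not depend on $d^\star$ or $K$.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: choice of the constants.} Take $K_x$ from Assumption \ref{as:bounded}. Put $\kappa:=a_2/a_1$, $a:=\min\{\lambda_0,\lambda/2\}$ and
\[
g(r):=r^2+\frac{1}{a_1\lambda_0}\;\max_{\substack{|w|\leq\min\{r,1\}\\ |z|\leq K_x,\ |v|\leq\Delta_u}}\tilde{\gamma}(w,z,v).
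\]
The maximum is nondecreasing in $r$, vanishes at $r=0$, and is continuous because $\tilde\gamma$ is uniformly continuous on compact sets. Hence $g\in\mathcal{K}_\infty$. Integrating the differential inequality of Assumption \ref{as:lyap} over any interval $[s,t]$ on which observer $p$ runs gives
\begin{equation}
|\tilde{x}_p(t)|^2+|\tilde{p}|^2\leq\kappa e^{-a(t-s)}|\tilde{x}_p(s)|^2+g(|\tilde{p}|). \label{eq:iss}
\end{equation}
In particular, no observer escapes in finite time.

Let $R:=(\Delta_{\tilde{x}}^2+2g(1))^{1/2}$. Take $T_f$ and $\alpha_{\tilde y}$ from Assumption \ref{as:pe} for the bounds $(R,K_x,\Delta_u)$. Let $\ell>0$ be a Lipschitz constant of $h$ on the compact convex set $\{z:|z|\leq K_x+R\sqrt{\kappa+1}\}\times\Theta$. Define the $\mathcal{K}_\infty$ functions
\begin{align*}
\nu_{\tilde p}(r)&:=\alpha_{\tilde y}^{-1}\big(4\ell^2e^{\lambda T_f}g(r)/\lambda\big),\\
\gamma_{\tilde x}(r)&:=g(\nu_{\tilde p}(r))^{1/2}.
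\end{align*}
Given $\eta$, choose $\rho\in(0,1]$ with $\nu_{\tilde p}(\rho)\leq\eta$ and $\gamma_{\tilde x}(\rho)\leq\eta$, and set
\begin{equation}
T:=\max\Big\{T_f,\ \frac{1}{a}\ln\frac{\kappa R^2}{g(\rho)}\Big\}. \label{eq:T}
\end{equation}
Thus $T_d\geq T$ implies $\kappa R^2e^{-aT_d}\leq g(\rho)$.

\emph{Step 2: one estimate for every interval.} We claim that $|\tilde{x}_p(t_k)|\leq R$ for all $k<K$ and $p\in\hat{\Theta}(k)$. This holds for $k=0$. If it holds for $k$, then \eqref{eq:iss} gives, for $p\in\hat\Theta(k)$ and $t\in[t_k,t_{k+1}]$,
\begin{equation}
\begin{aligned}
|\tilde{x}_p(t)|^2+|\tilde{p}|^2&\leq\kappa R^2e^{-a(t-t_k)}+g(|\tilde{p}|)\\
&\leq g(\rho)\,e^{\lambda(t_{k+1}-t)/2}+g(|\tilde{p}|).
\end{aligned} \label{eq:key}
\end{equation}
At $t=t_{k+1}$, the last expression is at most $2g(1)\leq R^2$. By \eqref{eq:copy}, each new observer copies one of these errors. The claim, and with it \eqref{eq:key}, follows for all $k<K$ by induction. The first line of \eqref{eq:key} also gives $|\tilde{x}_p(t)|^2\leq(\kappa+1)R^2$, so on the same intervals
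\begin{equation}
|\tilde{y}_p(t)|^2\leq\ell^2\big(|\tilde{x}_p(t)|^2+|\tilde{p}|^2\big). \label{eq:out}
\end{equation}

\emph{Step 3: the last selection.} Let $\hat p:=\sigma(t_K)$ and $r:=\max\{d^\star,\rho\}$, and take $q$ from Lemma \ref{lem:grid}. By \eqref{eq:key} and \eqref{eq:out},
\[
|\tilde{y}_q(t)|^2\leq2\ell^2g(r)\,e^{\lambda(t_K-t)/2},\qquad t\in[t_{K-1},t_K].
\]
The system \eqref{eq:plant}--\eqref{eq:obs} is time-invariant, and we have $|\tilde{x}_{\hat p}(t_{K-1})|\leq R$, $|x(t_{K-1})|\leq K_x$ and $u(t_{K-1}+\cdot)\in\mathcal{M}_{\Delta_u}$. So Assumption \ref{as:pe} applies to observer $\hat p$ with $t_{K-1}$ as the initial time. As $T_d\geq T_f$, we may use it on $[t_K-T_f,t_K]$, where the weight in \eqref{eq:mu} is at least $e^{-\lambda T_f}$. Together with \eqref{eq:sigma}, this yields
\begin{align*}
e^{-\lambda T_f}\alpha_{\tilde y}(|\hat p-p^\star|)&\leq\mu(\hat p,t_{K-1},t_K)\\
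&\leq\mu(q,t_{K-1},t_K)\\
&\leq2\ell^2g(r)\int_0^\infty e^{-\lambda s/2}ds\\
&=4\ell^2g(r)/\lambda.
\end{align*}
That is, $|\hat p-p^\star|\leq\nu_{\tilde p}(r)$. By \eqref{eq:last}, observer $\hat p$ runs and is selected for all $t\geq t_K$, so \eqref{eq:iss} gives
\[
\limsup_{t\to\infty}|\tilde{x}_{\hat p}(t)|\leq g(\nu_{\tilde p}(r))^{1/2}=\gamma_{\tilde x}(r).
\]
Since $r$ equals $d^\star$ or $\rho$, these two bounds imply \eqref{eq:main}. \hfill $\Box$

\begin{rem}
Two variants of the scheme are covered as well. The argument in \cite{chong2017} examines the whole bank on the interval that follows $t_{k^\star}$. Keeping the bank for this additional interval is the case $K=k^\star+1$. Reinitialising all observers by \eqref{eq:copy}, as in \cite[Remark 1]{chong2017}, leaves the proof unchanged, since Step 2 uses only that an update copies existing states. \hfill $\Box$
\end{rem}

\section{Comparison with the earlier proof} \label{sec:comp}
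Table \ref{tab:comp} shows what becomes of each ingredient of the proof in \cite{chong2017}. Apart from elementary calculus, Lemma \ref{lem:grid} and the three steps above are the entire argument.

\begin{table}[h]
\begin{center}
\begin{tabular}{p{4.3cm}p{3.2cm}}
\toprule
\textbf{In \cite{chong2017}} & \textbf{Here}\\
\midrule
Asymptotic density of the samples (Lemma 1) & Not needed\\[2pt]
Iteration bound (Lemma 2), from \cite{gablonsky} & Count of lattice points\\[2pt]
State error bound (Lemma 3), from \cite{chong2015} & One integration, \eqref{eq:iss}\\[2pt]
Two-sided bounds on all monitoring signals (Lemma 4), from \cite{chong2015} & One chain of inequalities at $t_K$\\[2pt]
Lipschitz dependence of $\mu$ on $p$ (Lemma 4) & Not needed\\[2pt]
Splitting of sums inside $\mathcal{K}_\infty$ functions & Not needed\\[2pt]
Errors inherited by new observers (implicit) & Endpoint of \eqref{eq:key}\\
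\bottomrule
\end{tabular}
\end{center}
\caption{Ingredients of the two proofs. Lemma numbers refer to \cite{chong2017}. \label{tab:comp}}
\end{table}

The count also improves the termination index. For example, with $n_p=2$ and $m=2$, formula \eqref{eq:kstar} prescribes $273$ sampling intervals, whereas \eqref{eq:K} requires $41$. For fixed $m\geq1$, both numbers grow exponentially with $n_p$.

\section{Conclusions and future work} \label{sec:conc}
Under the assumptions of \cite{chong2017}, the convergence theorem for the supervisory observer with DIRECT follows from a lattice count, one integrated Lyapunov inequality and a comparison of two monitoring signals at the termination time. The proof gives the explicit sampling interval \eqref{eq:T}. Like the earlier proof, it uses only the global exploration performed by DIRECT. It remains to be seen under which further assumptions the refinement of low-cost boxes guarantees a shorter termination time.

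\begin{thebibliography}{10}

\bibitem{anderson}
B.~D.~O. Anderson and J.~B. Moore.
\newblock {\em Optimal Filtering}.
\newblock Prentice-Hall, 1979.

\bibitem{chong2015}
M.~S. Chong, D.~Ne\v{s}i\'{c}, R.~Postoyan, and L.~Kuhlmann.
\newblock Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework.
\newblock {\em IEEE Transactions on Automatic Control}, 60(9):2336--2349, 2015. arXiv:1403.4647.

\bibitem{chong2017}
M.~S. Chong, R.~Postoyan, S.~Z. Khong, and D.~Ne\v{s}i\'{c}.
\newblock Supervisory observer for parameter and state estimation of nonlinear systems using the DIRECT algorithm.
\newblock arXiv:1709.01272, 2017.

\bibitem{cuevas}
L.~Cuevas, D.~Ne\v{s}i\'{c}, C.~Manzie, and R.~Postoyan.
\newblock A multi-observer approach for parameter and state estimation of nonlinear systems with slowly varying parameters.
\newblock {\em IFAC-PapersOnLine}, 53(2):4208--4213, 2020.

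\bibitem{gablonsky}
J.~M. Gablonsky.
\newblock {\em Modifications of the DIRECT Algorithm}.
\newblock PhD thesis, North Carolina State University, 2001.

\bibitem{jones}
D.~R. Jones, C.~D. Perttunen, and B.~E. Stuckman.
\newblock Lipschitzian optimization without the Lipschitz constant.
\newblock {\em Journal of Optimization Theory and Applications}, 79(1):157--181, 1993.

\bibitem{khong}
S.~Z. Khong, D.~Ne\v{s}i\'{c}, C.~Manzie, and Y.~Tan.
\newblock Multidimensional global extremum seeking via the DIRECT optimisation algorithm.
\newblock {\em Automatica}, 49(7):1970--1978, 2013.

\bibitem{liberzon}
D.~Liberzon.
\newblock {\em Switching in Systems and Control}.
\newblock Birkh\"{a}user, 2003.

\bibitem{meijer}
T.~J. Meijer, V.~S. Dolk, M.~S. Chong, R.~Postoyan, B.~de~Jager, D.~Ne\v{s}i\'{c}, and W.~P.~M.~H. Heemels.
\newblock Joint parameter and state estimation of noisy discrete-time nonlinear systems: a supervisory multi-observer approach.
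\newblock arXiv:2109.12450, 2021.

\bibitem{sergeyev}
Ya.~D. Sergeyev and D.~E. Kvasov.
\newblock Global search based on efficient diagonal partitions and a set of Lipschitz constants.
\newblock {\em SIAM Journal on Optimization}, 16(3):910--937, 2006. arXiv:1103.2056.

\end{thebibliography}

\end{document}
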